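\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{teo}{Theorem}
\newcommand{\mn}{\mathit{min}}
\newcommand{\mx}{\mathit{max}}
\newcommand{\qr}{\mathit{qr}}
\newcommand{\qn}{\mathit{qn}}
\newcommand{\EFsim}{\mathit{EFsim}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ot}{\widetilde O}

\title{On the Size of a Sentence of Minimal Quantifier Rank\\ Consistent with a Sample of Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a first-order sentence must be if it is consistent with a sample of classified strings and its quantifier rank is minimal. Strings over a fixed alphabet are given as successor structures, and formulas use the connectives $\neg,\wedge,\vee,\to$. For two strings of length at most $n$, the worst case is $\Theta(\sqrt n)$ quantifiers, and size $\sqrt n$ up to polylogarithmic factors. For $m$ strings, we find such a sentence of size $m\sqrt n\log^{O(1)}n$ in polynomial time. Some binary samples need $\Omega(m\sqrt n/\log^{3/2}m)$ quantifiers, provided that $n\ge c\log^2m$ for a suitable constant $c$. If the rank may exceed the minimum by $\delta$, two strings can still need $\Omega(\sqrt n\,2^{-30\delta})$ quantifiers. If it may exceed the minimum by a large enough constant factor, size $m\log^{O(1)}n$ always suffices.
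\end{abstract}

\section{Introduction}

This paper is about the size of a first-order sentence that describes a sample of classified strings with the least possible quantifier rank. Such a sentence is meant to explain the sample, so its size matters. Table~\ref{tab} shows a sample for which the least rank is two.

\begin{table}[h]
\caption{}\label{tab}
\centering
\begin{tabular}{cc}
\hline
String & Class\\
\hline
$aaaaa$ & positive\\
$aaaaaa$ & negative\\
\hline
\end{tabular}
\end{table}

Let $S$ be the successor relation, and let $\mn$ and $\mx$ be the first and last positions. The usual sentence of rank two for this sample picks the middle position and then the middle of each half, so it has three quantifiers. The following sentence checks both halves at once and has only two:
\[
\exists z\,\big(z\ne\mn\wedge z\ne\mx\wedge\forall t\,((S(t,z)\vee S(z,t))\to(S(\mn,t)\vee S(t,\mx)))\big).
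\]
We determine how much can be saved on long strings.

The search for a consistent sentence of minimal rank was proposed by Kaiser \cite{Kai} for arbitrary structures. Rocha, Martins and Ferreira \cite{RMF} studied it for successor string structures, building on the analysis of Ehrenfeucht--Fra\"iss\'e games (EF games) by Montanari, Policriti and Vitacolonna \cite{MPV}. For $m$ strings of length at most $n$, their size bound is $O(m^2n^2)$. They argue that small sentences are preferable, and they consider how to reduce the number of conjunctions in their output. This leads to a question which does not depend on any algorithm: \emph{how long is the shortest consistent sentence of minimal rank, and is it the minimality of the rank that makes it long?}

We show that the worst-case answer is $m\sqrt n$, up to polylogarithmic factors, for alphabets with at least two letters and $n\ge c\log^2m$. Our algorithm returns a sentence of minimal rank with $O(m\sqrt n)$ quantifiers and size $m\sqrt n\log^{O(1)}n$ (Theorem~\ref{upper}). Conversely, $\Omega(\sqrt n)$ quantifiers are necessary for $a^n$ and $a^{n+1}$ (Theorem~\ref{unary}), and $\Omega(m\sqrt n/\log^{3/2}m)$ for some samples of at most $m$ strings (Theorem~\ref{many}).

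The factor $\sqrt n$ is indeed caused by the restriction on the rank. With $\delta$ additional levels of nesting, the worst-case number of quantifiers for two strings lies between
\[
\Omega(\sqrt n\,2^{-30\delta})\qquad\text{and}\qquad O(\sqrt n\,2^{-\delta/4}+\log^4n).
\]
Moreover, a sample of minimal rank $r$ always has a consistent sentence of rank $O(r)$ and size $m\log^{O(1)}n$ (Theorem~\ref{relaxed}). All our results concern formulas without a primitive biconditional, as in \cite{RMF}.

The closest lower bounds restrict other resources. Grohe and Schweikardt \cite{GS} proved that a three-variable sentence distinguishing linear orders of lengths $n$ and $n+1$ has size $\Omega(\sqrt n)$. Hella and V\"a\"an\"anen \cite{HV} proved a linear bound for existential sentences. They also point out that the usual sentence of rank about $\log n$ has linear size, while logarithmic size is possible by recycling variables. Our lower bounds allow any number of variables and alternations, and our upper bound shows that linear size is not needed at minimal rank.

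The number of quantifiers has also been studied as a measure in its own right. Fagin, Lenchner, Vyas and Williams \cite{FLVW} gave explicit properties for which it is exponential in the rank. Vinall-Smeeth \cite{VS} obtained an exponential gap for pairs of structures when the number of variables is bounded. In those results, increasing the rank does not help. Carmosino et al.\ \cite{CFa} showed that, when the linear order is available, any two binary strings of length $n$ are distinguished with $\log n+O(1)$ quantifiers. By Theorem~\ref{unary}, this fails badly for the successor relation, even if only the rank is limited to $\log n+O(1)$. Bazarova and Alpay \cite{BA} ask about trade-offs between rank and size for regular languages, again with the order. We know of no earlier tight bound on the size of sentences of minimal rank over successor strings.

Section~\ref{s2} fixes the notation and recalls what we need about EF games. Section~\ref{s3} constructs a short sentence for two strings. Section~\ref{s4} gives the algorithm for samples and the bounds for larger ranks. Section~\ref{s5} proves the lower bounds, and Section~\ref{s6} lists open questions.

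\section{Successor Strings and EF Games}\label{s2}

Strings are nonempty and their alphabet $\Sigma$ is fixed. A string $w$ is identified with the structure on $\{1,\dots,|w|\}$ that has the successor relation $S$, a unary predicate $P_a$ for each letter $a$, and the constants $\mn$ and $\mx$. Formulas are built from atoms, including equalities, by $\neg,\wedge,\vee,\to,\exists,\forall$. The size of $\varphi$ is its number of symbols, where a variable counts as one symbol. We write $\qr(\varphi)$ for its quantifier rank and $\qn(\varphi)$ for its number of quantifier occurrences. Logarithms are binary. The number $n\ge2$ bounds the lengths of the strings, and $\Ot$ hides a factor $\log^{O(1)}n$.

A \emph{sample} is a pair $(P,N)$ of disjoint nonempty finite sets of strings, and $m=|P|+|N|$. A sentence is \emph{consistent} with it if it is true throughout $P$ and false throughout $N$. A sentence \emph{distinguishes} $u$ and $v$ if it holds in exactly one of them. We write $u\equiv_rv$ if no sentence of rank at most $r$ does so. Equivalently, the Duplicator wins the $r$-round EF game on $u$ and $v$ \cite{EF}. For $u\neq v$, the least $r$ with $u\not\equiv_rv$ is denoted by $\EFsim(u,v)$. The minimal rank of a sentence consistent with $(P,N)$ is $\max\{\EFsim(u,v)\mid u\in P,\ v\in N\}$.

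By repeated halving, rank $k$ suffices to express a given distance at most $2^k$, and to read a letter at a given distance less than $2^k$ from a position \cite{RMF}. Hence a string of length at most $2^k$ is definable in rank $k$, and
\begin{equation}\label{long}
1\le r\le\EFsim(u,v)\quad\text{implies}\quad |u|,|v|>2^{r-1}.
\end{equation}

Let $q\ge1$, $h=2^{q-1}$, and let $\alpha$ be a string of length $2h-1$. A position is \emph{free} if its distances from $\mn$ and $\mx$ both exceed $h$. Let $\Gamma(\alpha,w)$ be the set of free positions of $w$ on which an occurrence of $\alpha$ is centered. Let $\gamma(\alpha,w)$ be its cardinality, and let $\sigma(\alpha,w)$ be the least number of intervals $[c-h,c+h]$ that cover it.

The next lemma is a variant of one direction of the characterization in \cite{MPV}. We include the argument because we need this form of the third condition.

\begin{lem}\label{ef}
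If $u\not\equiv_rv$, then one of the following holds, possibly after exchanging $u$ and $v$.
\begin{enumerate}
\item $|u|<|v|$ and $|u|\le2^r+1$.
\item For some $i<\min(2^r,|u|,|v|)$, the strings have different letters at distance $i$ from $\mn$, or at distance $i$ from $\mx$.
\item For some $1\le q\le r$ and some $\alpha$ of length $2^q-1$, we have $\sigma(\alpha,u)\le r-q$ and $\gamma(\alpha,u)<\gamma(\alpha,v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that all conditions fail in both orders, and regard $\mn$ and $\mx$ as already picked. With $q$ rounds left, the Duplicator maintains two properties. First, corresponding differences of picked positions are equal whenever one of them has absolute value at most $2^q$. Second, corresponding picked positions have identical neighborhoods of radius $2^q-1$. These hold initially because conditions 1 and 2 fail, and for $q=0$ they give a partial isomorphism.

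Let $q\ge1$ and $h=2^{q-1}$. Call a position \emph{covered} if it is within distance $h$ of a picked one. Copying offsets defines a bijection between the covered positions of $u$ and $v$. It preserves freeness and neighborhoods of radius $h-1$, and it gives a valid answer to every covered move.

Suppose that the Spoiler picks an uncovered position, say in $v$. It belongs to $\Gamma(\alpha,v)$ for some $\alpha$, and any uncovered element of $\Gamma(\alpha,u)$ is a valid answer. If there were none, the $r-q$ earlier moves would cover $\Gamma(\alpha,u)$, and the bijection would give $\gamma(\alpha,u)<\gamma(\alpha,v)$. This is condition 3.
\end{proof}

\section{Short Distinguishing Formulas}\label{s3}

We first express distances with few quantifiers. Then we use these formulas to read many positions at once, and we show that few positions need to be read.

It is convenient to close a string of length $\ell$ into a cycle by the quantifier-free formula
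\[
C(x,y):=S(x,y)\vee(x=\mx\wedge y=\mn).
\]
In this section, addition of positions is modulo $\ell$. A \emph{$d$-pair} of a set $X$ of positions consists of two elements $x,x+d\in X$. A \emph{gap} of $X$ is the arc from an element to the next one. In particular, a singleton has one gap, of length $\ell$.

A \emph{list} is a finite sequence of pairs $(g,x)$, where $x$ is a term and the guard $g$ is a quantifier-free formula. Under an assignment, it denotes the set of values of the terms whose guards are true. Given a list $X$, we obtain $X-z+t$ by adding the conjunct $x\ne z$ to the guard of each $x$ and appending $(\top,t)$. It denotes $(X\setminus\{z\})\cup\{t\}$.

\begin{defi}[Gap Formulas]
For a list $X$ and a quantifier-free formula $\beta$, let
\begin{align*}
\Gap_0[X,\beta]&:=\textstyle\bigvee_{(g,x),(g',x')\in X}\,(g\wedge g'\wedge C(x,x')),\\
\Gap_1[X,\beta]&:=\exists z\,\textstyle\bigvee_{(g,x),(g',x')\in X}\,(g\wedge g'\wedge C(x,z)\wedge C(z,x')).
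\end{align*}
For $k\ge2$, let $\Gap_k[X,\beta]$ be
\[
\exists z\,\forall t\,\Big(\big((t\ne z\vee\beta)\wedge\Gap_{k-2}[Y,\,t\ne z]\big)\to\big(t\ne z\wedge\Gap_{k-2}[X-z+t,\,\beta]\big)\Big).
\]
Here $z$ and $t$ are new variables. The list $Y$ consists of $(t\ne z,z)$, $(t\ne z,t)$, and $(g\wedge t=z,x)$ for all $(g,x)\in X$.
\end{defi}

The recursion makes only two calls for every two levels of rank. The first call has two tasks, because $Y$ denotes $X$ if $t=z$ and denotes $\{z,t\}$ otherwise. The use of an equality to select a task also appears in \cite{FLVW,CFb}.

The truth value of $\Gap_k[X,\beta]$ depends only on the set $X$ and the value of $\beta$. Write $E_k(X)$ for it when $\beta$ is true, and $L_k(X)$ when $\beta$ is false. Separating the case $t=z$, we obtain for $k\ge2$
\begin{align*}
L_k(X)&\iff\exists z\,\forall t\ne z\,\big(E_{k-2}(\{z,t\})\to L_{k-2}(X-z+t)\big),\\
E_k(X)&\iff\neg L_{k-2}(X)\wedge\exists z\,\forall t\ne z\,\big(E_{k-2}(\{z,t\})\to E_{k-2}(X-z+t)\big).
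\end{align*}

\begin{lem}\label{gap}
Let $d=2^k<\ell$.
\begin{enumerate}
\item If $X$ has a $d$-pair, then $L_k(X)$ holds.
\item If all gaps of $X$ are longer than $d$, then $L_k(X)$ fails.
\item If $E_k(X)$ holds, then $X$ has a $d$-pair.
\item If $X$ has a $d$-pair and no gap shorter than $d$, then $E_k(X)$ holds.
\end{enumerate}
\end{lem}

\begin{proof}
For $k\le1$, both predicates say that $X$ has a $d$-pair. Let $k\ge2$, put $e=d/4$, and assume the lemma for $k-2$. By items 3 and 4, $E_{k-2}(\{z,t\})$ holds exactly for $t=z\pm e$.

For item 1, let $z$ be the midpoint of a $d$-pair. Then $X-z+t$ has an $e$-pair for both values $t=z\pm e$.

For item 2, let $z$ be arbitrary. If $X\setminus\{z\}$ is empty, take $t=z+e$. Otherwise $z$ lies inside a gap of $X\setminus\{z\}$, which is longer than $4e$. One end of this arc is more than $2e$ steps from $z$, and we take $t=z\pm e$ on that side. In both cases all gaps of $X-z+t$ are longer than $e$, so $L_{k-2}(X-z+t)$ fails.

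For item 3, let $z$ be a witness. Since $L_{k-2}(X)$ fails, $X$ has no $e$-pair. For $t=z\pm e$, the set $X-z+t$ has an $e$-pair, which must therefore contain $t$. It does not contain $z$. Thus both $z-2e$ and $z+2e$ belong to $X$.

For item 4, all gaps are longer than $e$, so $L_{k-2}(X)$ fails. The $d$-pair bounds a gap, and we take its midpoint as $z$. Either $t=z\pm e$ splits this gap into gaps of lengths $e$ and $3e$. Hence $E_{k-2}(X-z+t)$ holds.
\end{proof}

Let $U_k(x,y)$ be $\Gap_k$ applied to the list $(\top,x),(\top,y)$ and to $\beta=\top$. For $\ell\ge2^{k+1}$, it says that $y=x\pm2^k$. It has rank $k$ and $O(2^{k/2})$ quantifiers. The lists in the recursion have $O(k+1)$ entries, each of size $O(k+1)$, so its size is $O((k+1)^32^{k/2})$. Now put
\[
D_0:=C,\qquad D_j(x,y):=x\ne y\wedge\exists z\,(D_{j-1}(x,z)\wedge U_{j-1}(z,y)).
\]
For $\ell>2^j$, the formula $D_j(x,y)$ says that $y=x+2^j$. It has rank $j$, $O(2^{j/2})$ quantifiers, and size $O((j+1)^32^{j/2})$.

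In what follows, a \emph{progression} is a finite arithmetic progression, possibly empty or a singleton.

\begin{lem}\label{offset}
Let $I_1,\dots,I_p\subseteq[0,2^k-1]$ be progressions. Let $\lambda_1(z),\dots,\lambda_p(z)$ be quantifier-free formulas of constant size, possibly with other free variables. Over strings of length greater than $2^{k-1}$, the statement
\[
\text{``$\lambda_\nu(x+i)$ holds for some $\nu\le p$ and some $i\in I_\nu$''}
\]
is expressed by a formula of rank $k$, with $O(2^{k/2})$ quantifiers and size $(2^{k/2}+p)(k+2)^{O(1)}$. It can be built in time polynomial in $2^k+p$. The same holds with $x-i$ in place of $x+i$.
\end{lem}

\begin{proof}
Put $z_k=x$ and $M_j:=(z_j=z_{j+1}\vee D_j(z_{j+1},z_j))$. We use
\[
\exists z_{k-1}\Big(M_{k-1}\wedge\exists z_{k-2}\Big(M_{k-2}\wedge\dots\wedge\exists z_0\big(M_0\wedge\textstyle\bigvee_\nu(\iota_\nu\wedge\lambda_\nu(z_0))\big)\dots\Big)\Big),
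\]
with quantifier-free formulas $\iota_\nu$ chosen below. Since $D_j$ lies under $k-j$ quantifiers, the rank is $k$. The number of quantifiers is bounded by a geometric sum.

The formulas $M_j$ force $z_0=x+i$, where $i=\sum_jb_j2^j$ and $b_j$ is the truth value of $z_j\ne z_{j+1}$. Every $i<2^k$ can arise. It remains to let $\iota_\nu$ express $i\in I_\nu$ as a propositional formula in the bits $b_j$. This requires two comparisons and a congruence modulo some $d\le2^k$. For the congruence, compute $\sum_jb_j(2^j\bmod d)$ and compare it with the at most $k+1$ admissible values. Iterated addition and comparison have explicit circuits of bounded fan-in and logarithmic depth \cite{Vol}. Hence $\iota_\nu$ has size $(k+2)^{O(1)}$. For $x-i$, exchange the arguments of $D_j$.
\end{proof}

Suppose that the positive and the negative elements of $J\subseteq[-2^k,2^k]$ each form a progression. Applying Lemma~\ref{offset} to $C(z,y)$ and $C(y,z)$, and adding the disjunct $y=x$ if $0\in J$, we obtain a formula for $y\in x+J$ of rank at most $k$.

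We also need two facts about periods. The first combines two known ideas: a substring without a short period occurs sparsely, as in Robson's work on separating words \cite{Rob}, and a few positions of a pattern can exclude many candidates, as in Vishkin's deterministic sampling \cite{Vis}. The second fact is standard.

\begin{lem}\label{sampling}
Given $\alpha$ and strings $u,v$ of length at most $n$, one can find in polynomial time $O(\sqrt n)$ progressions of positions of $\alpha$ with the following properties. The string $\alpha$ is constant on each of them. Every substring of $u$ or $v$ of length $|\alpha|$ that agrees with $\alpha$ on all of them equals $\alpha$.
\end{lem}

\begin{proof}
Let $b=\lceil\sqrt n\rceil$. If $|\alpha|\le2b$, take all singletons. If $\alpha$ has a period $p\le b$, take the residue classes modulo $p$.

Otherwise $\alpha$ has a substring of length $2b$ with no period at most $b$. Indeed, suppose that its prefix of length $2b$ has a period $p\le b$, and let $j>2b$ be least with $\alpha_j\ne\alpha_{j-p}$. If the substring of length $2b$ ending at $j$ had a period $p'\le b$, then $p'\ne p$, so $p+p'<2b$. This would give $\alpha_j=\alpha_{j-p'}=\alpha_{j-p'-p}=\alpha_{j-p}$, a contradiction.

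Take the $2b$ positions of such a substring as singletons. Its occurrences start more than $b$ apart, so only $O(\sqrt n)$ substrings of $u$ and $v$ agree with $\alpha$ on these positions. For each of them that differs from $\alpha$, add one position where it differs.
\end{proof}

\begin{lem}\label{prog}
Let $|\alpha|=2h-1$. Among any $h$ consecutive positions of a string, the centers of occurrences of $\alpha$ form a progression.
\end{lem}

\begin{proof}
The distance between two such centers is a period of $\alpha$ smaller than $h$. By the theorem of Fine and Wilf \cite{FW}, two periods whose sum is at most $|\alpha|$ have a greatest common divisor which is also a period. Thus all these distances are multiples of the least period $p$. The substring spanned by the occurrences has period $p$, so every $p$th position from the first center to the last is a center.
\end{proof}

We can now treat two strings.

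\begin{prop}\label{pair}
Let $u\ne v$ have length at most $n$, and let $r=\EFsim(u,v)$. In polynomial time one can compute $r$ and a sentence $\theta_{u,v}$ of rank $r$ that distinguishes $u$ and $v$. It has $O(2^{r/2})=O(\sqrt n)$ quantifiers and size $\Ot(\sqrt n)$. It can be evaluated in polynomial time on every string of length at least $\min(|u|,|v|)$.
\end{prop}

\begin{proof}
Find the least $r$ for which a condition of Lemma~\ref{ef} holds, and name the strings accordingly. Only substrings $\alpha$ of the two strings need to be tried. Then $r\le\EFsim(u,v)$, and the sentence below shows that equality holds. For $r=0$, an atom suffices. For $r\ge1$, both strings are longer than $2^{r-1}$ by (\ref{long}), so Lemma~\ref{offset} applies for every $k\le r$.

Under condition 1, we express $C(\mn+(|u|-2),\mx)$. Under condition 2, we express $P_a(\mn+i)$ or $P_a(\mx-i)$ for a suitable letter $a$.

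Under condition 3, put $h=2^{q-1}$ and $s=\sigma(\alpha,u)$. Let $\mathrm{Free}(y)$ say that $y\notin\mn+[0,h]$ and $y\notin\mx+[-h,0]$. Let $A(y)$ say that the substring of length $|\alpha|$ centered on $y$ agrees with $\alpha$ on the progressions of Lemma~\ref{sampling}. To express this, split the progressions at the center and use Lemma~\ref{offset} to exclude a mismatch on either side. Both formulas have rank at most $q-1$. For $w\in\{u,v\}$, their conjunction defines $\Gamma(\alpha,w)$.

Cover $\Gamma(\alpha,u)$ greedily by intervals $[c_i-h,c_i+h]$, each starting at the first element not yet covered. This gives $s$ disjoint intervals. The centers are positions of $u$ and $c_1>2h$, so they are more than $2h$ apart on the cycle as well. Let
\[
J_i=\{j\in[-h,h]\mid c_i+j\in\Gamma(\alpha,u)\}.
\]
By Lemma~\ref{prog}, the positive and the negative elements of $J_i$ form progressions. We define
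\[
\theta_{u,v}:=\exists x_1\dots\exists x_s\Big(\bigwedge_{i\ne j}x_j\notin x_i+[0,2h]\ \wedge\ \forall y\,\big((\mathrm{Free}(y)\wedge A(y))\to\bigvee_iy\in x_i+J_i\big)\Big).
\]
This holds in $u$ with $x_i=c_i$. It fails in $v$, because $\sum_i|J_i|=\gamma(\alpha,u)<\gamma(\alpha,v)$. Its rank is at most $s+q\le r$. It has $O((s+1)^22^{q/2})=O(2^{r/2})$ quantifiers, and its size is $\Ot(\sqrt n)$ since $2^r<2n$.

Finally, Lemma~\ref{offset} gives the meaning of the subformulas on every string of length at least $\min(|u|,|v|)$. Only the choice of $x_1,\dots,x_s$ needs attention. We must place $s$ given patterns in disjoint arcs so that they cover a given set. Try every value of $x_1$ and scan the remaining arc by dynamic programming, recording the current position and the set of patterns already used. There are only $2^s<2n$ such sets.
\end{proof}

\section{The Algorithm and the Size of Its Output}\label{s4}

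Algorithm~\ref{alg} arranges the sentences $\theta_{u,v}$ in a decision tree. Strings are ordered by length, with ties broken lexicographically.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a sample $(P,N)$
\State $r\gets\max\{\EFsim(u,v)\mid u\in P,\ v\in N\}$
\State $V\gets$ one string from each $\equiv_r$-class of $P\cup N$
\State \textbf{return} \Call{Build}{$V$}
\Function{Build}{$V$}
\If{$V\subseteq P$} \textbf{return} $\top$ \EndIf
\If{$V\subseteq N$} \textbf{return} $\bot$ \EndIf
\State $u,v\gets$ the first and second strings of $V$
\State $V'\gets\{w\in V\mid w\models\theta_{u,v}\}$
\State \textbf{return} $(\theta_{u,v}\wedge\textsc{Build}(V'))\vee(\neg\theta_{u,v}\wedge\textsc{Build}(V\setminus V'))$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{upper}
Algorithm~\ref{alg} returns, in polynomial time, a consistent sentence of minimal quantifier rank. It has $O(Q)$ quantifiers and size $\Ot(Q)$, where $Q=\sum_{w\in P\cup N}\sqrt{|w|}\le m\sqrt n$.
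\end{teo}

\begin{proof}
The representatives are pairwise inequivalent under $\equiv_r$, so every sentence $\theta_{u,v}$ used has rank at most $r$. The output therefore has rank at most $r$, and it classifies the representatives correctly. No class meets both $P$ and $N$. Hence the output is consistent and its rank is minimal.

Each test splits the current set into two nonempty parts, so there are fewer than $m$ tests. By Proposition~\ref{pair}, each is built and evaluated in polynomial time. Charge $\theta_{u,v}$ to the second string $v$. It has $O(\sqrt{|v|})$ quantifiers and size $\Ot(\sqrt{|v|})$, and it is written twice. After the split, $v$ is the first string of every set containing it. Thus no string is charged twice.
\end{proof}

Next, we allow a larger rank. We use the abbreviation of Stockmeyer and Meyer \cite{SM}, and fingerprints in the spirit of Karp and Rabin \cite{KR}.

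\begin{teo}\label{relaxed}
Let $r$ be the minimal rank for a sample of $m$ strings of length at most $n$.
\begin{enumerate}
\item For every integer $\delta\ge0$, some consistent sentence of rank at most $r+\delta$ has $O(m(\sqrt n\,2^{-\delta/4}+\log^4n))$ quantifiers.
\item Some consistent sentence has rank $O(r)$ and size $m\log^{O(1)}n$.
\end{enumerate}
\end{teo}

\begin{proof}
Build a decision tree on $P\cup N$ in which each test distinguishes some $u\in P$ from some $v\in N$ in the current set. There are fewer than $m$ tests and $\EFsim(u,v)\le r$, so it suffices to treat two strings.

Put $D_j^0:=D_j$ and $D_0^\kappa:=C$. For $j,\kappa\ge1$, put
\[
D_j^\kappa(x,y):=\exists z\,\forall x'\,\forall y'\,\big(((x',y')=(x,z)\vee(x',y')=(z,y))\to D_{j-1}^{\kappa-1}(x',y')\big).
\]
For $\ell>2^j$, this has the same meaning as $D_j$. It has rank at most $j+2\kappa$ and $O(j+2^{(j-\kappa)/2})$ quantifiers. Use it in place of $D_j$ in Lemma~\ref{offset}. Then $\theta_{u,v}$ has rank at most $r+2\kappa$ and $O(r^4+2^{(r-\kappa)/2})$ quantifiers. Item 1 follows with $\kappa=\lfloor\delta/2\rfloor$.

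For item 2, take $\kappa=r$. All parts of $\theta_{u,v}$ except $A(y)$ now have size $\log^{O(1)}n$. Let $k=q-1$. The string $\alpha$ is covered by two substrings of length $2^k$, at known offsets from its center. So it suffices to recognize a given string $\beta$ of length $2^k$ among the substrings of $u$ and $v$, in rank $O(r)$ and size $\log^{O(1)}n$. For bounded $k$, this is immediate. Otherwise choose a prime $p=O(k)$ with $\max(2k,|\Sigma|)\le p\le2^k$, and identify the letters with distinct elements of $\mathbb F_p$.

For $c\in\mathbb F_p^k$, define $H_c(a)=a$ on letters, and
\[
H_c(\beta'\beta'')=H_c(\beta')+c_jH_c(\beta'')\qquad\text{when }|\beta'|=|\beta''|=2^{j-1}.
\]
For two distinct strings of length $2^k$, the difference of the values is a nonzero polynomial in $c$ of degree at most $k$. It vanishes on at most a fraction $k/p\le1/2$ of all $c$ \cite{Sch}. By a union bound, some $O(\log n)$ vectors $c$ distinguish $\beta$ from all other substrings of $u$ and $v$ of its length.

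Represent $f\in\{0,\dots,p-1\}$ by the position $\mn+f$, which is definable in rank and size $O(p)$. A table then expresses $f=f'+c_jf''$ in rank $O(p)$ and size $O(p^3)$. Another table gives a formula $\eta_0(x,f)$ saying that the letter at $x$ is $f$. Define
\begin{align*}
\eta_j(x,f):=\exists x'\exists f'\exists f''\,\Big(&D_{j-1}^{\,r}(x,x')\wedge f=f'+c_jf''\\
&\wedge\forall y\,\forall g\,\big(((y,g)=(x,f')\vee(y,g)=(x',f''))\to\eta_{j-1}(y,g)\big)\Big).
\end{align*}
Then $\eta_k(x,f)$ says that $H_c$ has value $f$ on the substring of length $2^k$ starting at $x$. It has rank $O(k)$ and size $O(k^4)$. A conjunction over the chosen vectors $c$ recognizes $\beta$.
\end{proof}

\section{Lower Bounds}\label{s5}

We first show that a formula which measures a long distance in nearly optimal rank has many quantifiers. For this we use the vocabulary $\{S\}$ and the structure $\mathcal Z$ consisting of infinitely many disjoint copies of $(\mathbb Z,S)$, called \emph{lines}. We return to strings afterwards.

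We write $\forall$ as $\neg\exists\neg$ and rename bound variables apart. Every formula is then a boolean combination of atoms and of formulas $\exists t\,\theta$. We call the occurrences of the latter its \emph{components}.

\begin{defi}[Radius]
The \emph{$R$-type} of an assignment records which pairs of variables lie on one line at distance at most $R$, together with their differences. The \emph{radius} $\rho(\varphi)$ is the least integer $R\ge0$ such that the value of $\varphi$ in $\mathcal Z$ depends only on the $R$-type.
\end{defi}

Atoms have radius at most one, and boolean operations do not increase the largest radius. Also $\rho(\exists z\,\psi)\le2\rho(\psi)$. Indeed, a witness within distance $\rho(\psi)$ of a variable can be copied at the same offset, and any other witness can be put on a new line. Thus $\rho(\varphi)\le2^{\qr(\varphi)}$.

Consider $\exists z\,\psi$ and an assignment $B$ to finitely many variables other than $z$, including all free variables of $\exists z\,\psi$. We call $B$ a \emph{base}. The variables on one line form a \emph{block}. To \emph{link} a block $p$ to another block $p'$ with length $g\ge1$ is to move them rigidly so that the first element of $p'$ lies $g$ steps after the last element of $p$.

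A \emph{left port} $x$ consists of a block and an integer length $|x|\ge1$. It specifies that $z$ lies $|x|$ steps after the last element of that block. A \emph{right port} $y$ similarly specifies that $z$ lies $|y|$ steps before the first element of a block. The symbol $0$ specifies that there is no block on that side. If $x$ and $y$ do not use the same block, let $B[x,y]$ be the assignment so obtained, with all other blocks on their own lines. We write $\psi(x,y)\in\{0,1\}$ for the value of $\psi$ under it. In $B[0,0]$, the variable $z$ forms a new block.

\begin{defi}[Positive and Negative Pairs]
Let $x$ and $y$ be a left and a right port at different blocks of a base.
\begin{itemize}
\item They form a \emph{positive pair} of $\psi$ if $\psi(x,y)=1$ and $\psi(x,0)=\psi(0,y)=0$.
\item They form a \emph{negative pair} of $\psi$ if $\psi(x,y)=\psi(0,0)=0$, and $\psi(x,0)=1$ or $\psi(0,y)=1$.
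\end{itemize}
The \emph{span} of the pair is $|x|+|y|$.
\end{defi}

A port longer than $\rho(\psi)$ can be replaced by $0$ without changing the value of $\psi$. Hence both ports of a pair have length at most $\rho(\psi)$.

\begin{exam}
Let $x_1$ and $x_2$ lie on different lines. Then $S(x_1,z)\wedge S(z,x_2)$ has a positive pair of span two, and $S(x_1,z)\wedge\neg S(z,x_2)$ has a negative pair of span two. Linking $x_1$ to $x_2$ with length two creates a witness $z$ for the first formula and destroys the witness for the second.
\end{exam}

\begin{lem}\label{links}
Let $\chi=\exists t\,\theta$.
\begin{enumerate}
\item If $\rho(\chi)>\rho(\theta)$, then $\theta$ has a positive or negative pair of span $\rho(\chi)$ over some base.
\item Let $B$ be a base for $\exists z\,\chi$. There are boolean functions $F$ and $G$ such that
\[
\chi(x,y)=F(x)\vee G(y)
\]
whenever $B[x,y]$ is defined and each of $x,y$ is $0$ or a port longer than $\rho(\theta)$. If $F(x)\ne F(0)$ for such a port $x$, then $\theta$ has a pair of span $|x|$ over $B[0,0]$. This pair is positive if $F(0)=0$ and negative if $F(0)=1$. The same holds for $G$.
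\end{enumerate}
\end{lem}

\begin{proof}
Put $R=\rho(\theta)$. Start from a base for $\chi$ and make some links, all longer than $R$. Consider the ports for $t$ of length at most $R$. A left port $c$ and a right port $d$ \emph{fill} a link if it goes from the block of $c$ to the block of $d$ and has length $|c|+|d|$. The \emph{slots} are the pairs $(c,d)$ that fill a link, together with $(c,0)$ and $(0,d)$ for those ports that belong to no such pair.

If $t$ lies between the first and last elements of a block, inclusive, or is at distance more than $R$ from all blocks, then the links do not affect the $R$-type. The remaining positions of $t$ have exactly the $R$-types of the slots. Therefore the value of $\chi$ is
\begin{equation}\label{slots}
K\vee\bigvee_{(x',y')\text{ a slot}}\theta(x',y'),
\end{equation}
where $K$ does not depend on the links and $K\ge\theta(0,0)$. A new link of length $g$ replaces $(c,0)$ and $(0,d)$ by $(c,d)$ for each pair that fills it, and changes no other slot. So if it raises the disjunction from $0$ to $1$, then $\theta$ has a positive pair of span $g$. If it lowers the disjunction, then $\theta$ has a negative pair of span $g$.

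For item 1, let $g=\rho(\chi)$. Two assignments with the same $(g-1)$-type give different values to $\chi$. In each, cut one at a time all gaps of length at least $g$ between consecutive variables, moving the part on the right to a new line. The results agree up to an automorphism of $\mathcal Z$, so some cut changes the value. Its length is exactly $g$, since a longer cut preserves the $g$-type. Reversing this cut is a link, and the previous paragraph applies.

For item 2, note that $B[x,y]$ arises from $B[0,0]$ by a link into $z$ and a link out of $z$, either of which may be absent. The slots that use a left port at a block of $B$ or a right port at $z$ depend only on $x$. All other slots depend only on $y$. Let $F(x)$ and $G(y)$ be the corresponding parts of (\ref{slots}), each including $K$. The observation about a new link applies to each part separately.
\end{proof}

We now come to the main estimate. For $g\ge0$, define
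\[
W_k(g):=\tfrac16\,2^{k/2}\,(g/2^k)^{30}.
\]
This function is increasing and convex in $g$, and decreasing in $k$. It satisfies $W_k(g)=\sqrt2\,W_{k-1}(g/2)$. We have not optimized the constants.

\begin{teo}\label{radius}
Let $\varphi$ be a formula over $\{S\}$ with $\qr(\varphi)\le k$ and $\rho(\varphi)\ge2$. Then $\qn(\varphi)\ge W_k(\rho(\varphi))$.
\end{teo}

\begin{proof}
We use induction on $k$. Together with the theorem, we prove three bounds for every formula $\exists z\,\psi$ of rank at most $k$.
\begin{itemize}
\item[(P)] If $\psi$ has a positive pair of span $g$, then $\qn(\exists z\,\psi)\ge W_k(g)$.
\item[(N)] If $\psi$ has a negative pair of span $g$, then $\qn(\exists z\,\psi)\ge\sqrt2\,W_k(g)$.
\item[(M)] If $\psi$ has a negative pair of span $g$ and a positive pair of span $g'$ over the same base, and $\max(g,g')\le1.2\min(g,g')$, then $\qn(\exists z\,\psi)\ge W_k(g)+W_k(g')$.
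\end{itemize}
For $k=0$, all four statements are vacuous.

The three bounds imply the theorem for $k$. Indeed, $\varphi$ has a component $\exists z\,\psi$ of radius $g\ge\rho(\varphi)$. If $\rho(\psi)\ge g$, apply the theorem for $k-1$ to $\psi$. Otherwise apply Lemma~\ref{links}(1), and then (P) or (N).

They also imply that, for two pairs as in (M) but with arbitrary spans,
\begin{equation}\label{mixed}
\qn(\exists z\,\psi)\ge2W_k\Big(\frac{g+g'}2\Big)\quad\text{and}\quad\qn(\exists z\,\psi)\ge0.99\,\big(W_k(g)+W_k(g')\big).
\end{equation}
If the ratio of the spans is at most $1.2$, use (M) and convexity. Otherwise use (P) or (N) for the larger span, together with $(12/11)^{30}>2$ and $1.2^{30}>99$.

It remains to prove (P), (N) and (M) for $k\ge1$, assuming all statements for smaller ranks.

\medskip\noindent\emph{Reduction to long ports.}
Let $\hat g$ be the largest span in the statement at hand, so $\hat g\le2^k$. The required bound is at most $2W_k(\hat g)\le\sqrt{\hat g}/3$. Hence we may assume $\hat g>9$. If $\rho(\psi)\ge0.55\hat g$, the induction hypothesis gives
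\[
\qn(\psi)\ge W_{k-1}(0.55\hat g)=1.1^{30}\,W_k(\hat g)/\sqrt2\ge2W_k(\hat g).
\]
Likewise, if a component $\exists t\,\theta$ of $\psi$ has $\rho(\theta)\ge0.275\hat g$, then
\[
\qn(\theta)\ge W_{k-2}(0.275\hat g)=1.1^{30}\,W_k(\hat g)/2\ge2W_k(\hat g).
\]
Assume that neither happens. Then each port in the given pairs is longer than $\hat g/1.2-0.55\hat g>0.275\hat g>2$. From now on, we consider only these ports and $0$. On them, the atoms of $\psi$ outside its components are constant, and Lemma~\ref{links}(2) applies to every component.

Push the negations of $\psi$ down to the components. Then $\psi$ is a monotone combination of constants and \emph{literals}, with one literal $F\vee G$ or $\neg F\wedge\neg G$ for each component. By monotonicity:
\begin{quote}
$(*)$ If $\psi$ is true at one point $(x,y)$ and false at another, then some literal is true at the first point and false at the second.
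\end{quote}
Write $w=W_{k-1}$, and $w(x)=w(|x|)$ for a port $x$. By Lemma~\ref{links}(2) and induction, a component with $F(x)\ne F(0)$ has at least $w(x)$ quantifiers, and similarly for $G$. By convexity,
\begin{equation}\label{convex}
w(x)+w(y)\ge2w\big((|x|+|y|)/2\big)=\sqrt2\,W_k(|x|+|y|).
\end{equation}

\medskip\noindent\emph{Proof of} (P).
Let $(c,d)$ be the pair. By $(*)$, some literal is true at $(c,d)$ and false at $(0,d)$, and some literal is true at $(c,d)$ and false at $(c,0)$. If they are different, (\ref{convex}) suffices. If they are the same, that literal cannot have the form $F\vee G$. So it is $\neg F\wedge\neg G$, with $F(c)=G(d)=0$ and $F(0)=G(0)=1$. The body of its component has negative pairs of spans $|c|$ and $|d|$. By (N) for $k-1$, this component alone has at least $\sqrt2\,w(g/2)=W_k(g)$ quantifiers.

\medskip\noindent\emph{Proof of} (N).
Let $(a,b)$ be the pair. By the symmetry between left and right, assume $\psi(a,0)=1$. Some literal is true at $(a,0)$ and false at $(0,0)$, and some literal is true at $(a,0)$ and false at $(a,b)$. If they are different, use (\ref{convex}). If they are the same, that literal again cannot have the form $F\vee G$. So it is $\neg F\wedge\neg G$, with $F(a)=G(0)=0$ and $F(0)=G(b)=1$. The body of its component has a negative pair of span $|a|$ and a positive pair of span $|b|$ over the same base. By (\ref{mixed}) for $k-1$, the component has at least $2w(g/2)=\sqrt2\,W_k(g)$ quantifiers. In both cases, we have counted only components whose literals are true at $(a,0)$.

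\medskip\noindent\emph{Proof of} (M).
Let $(a,b)$ be the negative pair, again with $\psi(a,0)=1$, and let $(c,d)$ be the positive pair. Thus
\[
\psi(a,0)=\psi(c,d)=1,\qquad\psi(0,0)=\psi(a,b)=\psi(c,0)=\psi(0,d)=0.
\]
Suppose first that one literal is true at $(c,d)$ and false at both $(c,0)$ and $(0,d)$. As in the proof of (P), its component has at least $W_k(g')$ quantifiers, and the literal is $\neg F\wedge\neg G$ with $G(0)=1$. It is false at $(a,0)$, so it was not counted in the proof of (N). Adding the two bounds gives (M). Assume from now on that there is no such literal.

We divide the literals into \emph{units}. A literal with $F(0)=G(0)$ is one unit. Any other literal is split into two units, namely $F$ and $G$, or $\neg F$ and $\neg G$. Property $(*)$ holds for units as well. A unit \emph{sees} a left port $x$ if it involves $F$ and $F(x)\ne F(0)$, and similarly for right ports. Its \emph{weight} is the largest value of $w$ on a port that it sees, or zero if there is none. Let $T$ be the total weight. If both units of a split literal see a port, then Lemma~\ref{links}(2) gives a positive and a negative pair over the same base, and (\ref{mixed}) applies to that component. Consequently,
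\begin{equation}\label{total}
\qn(\psi)\ge0.99\,T.
\end{equation}

Use $(*)$ to choose units as follows:
\[
\begin{array}{c|cccc}
&u_a&u_b&u_c&u_d\\\hline
\text{true at}&(a,0)&(a,0)&(c,d)&(c,d)\\
\text{false at}&(0,0)&(a,b)&(0,d)&(c,0)
\end{array}
\]
Each of them sees the port in its index. When $0$ is replaced by a port, a unit that is false at $(0,0)$ can only increase, and a unit that is true at $(0,0)$ can only decrease. Hence $u_b$ differs from the other three. Also $u_c\ne u_d$, since otherwise this unit would be a whole literal of the kind we excluded.

We claim that
\begin{equation}\label{claim}
T\ge\tfrac{10}7\big(w(g/2)+w(g'/2)\big).
\end{equation}
If the four units are distinct, this follows from convexity. Otherwise write $(e,f)$ for $(c,d)$ or $(d,c)$, so that $u_a=u_e$. This unit is a conjunction or a disjunction of a function of the left argument and a function of the right argument.
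\begin{itemize}
\item If $e=d$, it is true at $(a,0)$ and $(c,d)$ and false at $(c,0)$. So it is a disjunction, and it is true at $(0,d)$.
\item If $e=c$, it is true at $(a,0)$ and $(c,d)$ and false at $(0,d)$. In either form, it is true at $(c,0)$.
\end{itemize}
Thus $u_a$ is true at the point whose only port is $e$, while $\psi$ is false there. Apply $(*)$ to $(a,0)$ and this point. We obtain a unit $u'\ne u_a$ that sees $a$ or $e$.

The units $u_a,u_b,u_f$ are distinct and $u_a$ sees both $a$ and $e$. Therefore
\[
T\ge w(a)+w(b)+w(f)\qquad\text{and}\qquad T\ge w(e)+w(b)+w(f).
\]
The units $u_a$ and $u'$ together have weight at least $w(a)+w(e)$, and $u'$ differs from at least one of $u_b,u_f$. Therefore
\[
T\ge w(a)+w(e)+w(b)\qquad\text{or}\qquad T\ge w(a)+w(e)+w(f).
\]
Average the three inequalities, with coefficients $\frac27,\frac37,\frac27$ in the first case and $\frac37,\frac27,\frac27$ in the second. This gives
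\[
T\ge\tfrac47w(a)+w(b)+\tfrac57\big(w(e)+w(f)\big)\quad\text{or}\quad T\ge\tfrac57\big(w(a)+w(b)\big)+\tfrac47w(e)+w(f).
\]
For all $\xi,\zeta\ge0$, the Cauchy--Schwarz inequality and convexity yield
\[
\tfrac47\xi^{30}+\zeta^{30}\ge\tfrac4{11}(\xi^{15}+\zeta^{15})^2\ge\tfrac{16}{11}\Big(\frac{\xi+\zeta}2\Big)^{30}.
\]
Since $\frac{16}{11}>\frac{10}7$, this and (\ref{convex}) prove (\ref{claim}). Finally, $0.99\cdot\frac{10}7=\frac{99}{70}>\sqrt2$. So (\ref{total}) and (\ref{claim}) give $\qn(\psi)\ge W_k(g)+W_k(g')$.
\end{proof}

To return to strings, we pass through cycles. An \emph{unrolling} of an assignment in a directed cycle is obtained by cutting the cycle inside a longest gap between the assigned positions, and placing the result on one line of $\mathcal Z$.

\begin{lem}\label{cycle}
Let $\varphi$ be a formula over $\{S\}$, and assign $p\ge1$ variables, including its free ones, in a cycle of length $\ell$. Suppose that $3(p+i)\max(1,\rho(\psi))<\ell$ for every subformula $\psi$ lying under $i\ge0$ quantifiers. Then $\varphi$ has the same value in the cycle as in $\mathcal Z$ under any unrolling.
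\end{lem}

\begin{proof}
We use induction on subformulas. An assignment to $p+i$ variables has a gap of length at least $\ell/(p+i)$. Unrolling therefore preserves atoms, and the boolean steps are immediate. For $\exists z\,\psi$, put $R=\max(1,\rho(\psi))$. Both before and after $z$ is assigned, a longest gap is longer than $3R$. So unrolling preserves all differences of absolute value at most $2R$, and the cycle has a position at distance more than $R$ from all variables. It follows that the choices of $z$ realize the same $R$-types in the cycle and in $\mathcal Z$. By induction, the $R$-type determines the same value of $\psi$ in both.
\end{proof}

A sentence about a string can be read on its cycle. We regard $\mn$ and $\mx$ as free variables and replace $S(x,y)$ by $S(x,y)\wedge x\ne\mx$. This changes neither $\qr$ nor $\qn$.

\begin{teo}\label{unary}
Let $n\ge3$, $\delta\ge0$ and $r=\EFsim(a^n,a^{n+1})$. Then $r\le\lceil\log n\rceil$, and every sentence of rank at most $\lceil\log n\rceil+\delta$ that distinguishes $a^n$ and $a^{n+1}$ has $\Omega(\sqrt n\,2^{-30\delta})$ quantifiers. The implied constant is absolute.
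\end{teo}

\begin{proof}
The bound on $r$ follows from (\ref{long}). Let the sentence have rank $k\le\lceil\log n\rceil+\delta$. Replace the letter predicates by their constant values, and read the sentence on the cycles of lengths $n$ and $n+1$. The two assignments of $\mx$ and $\mn$ have the same unrolling. By Lemma~\ref{cycle}, some subformula $\psi$ under $i$ quantifiers satisfies $\max(1,\rho(\psi))\ge n/(3i+6)$.

If $\rho(\psi)\le1$, there are at least $\max(1,n/3-2)$ quantifiers, which is enough. Otherwise Theorem~\ref{radius} gives
\[
\qn(\psi)\ge W_{k-i}\Big(\frac n{3i+6}\Big)=\frac{2^{29.5\,i}}{(3i+6)^{30}}\,W_k(n).
\]
The fraction is bounded below by a positive constant, and $W_k(n)=\frac16\sqrt n\,(n/2^k)^{29.5}\ge\frac16\sqrt n\,2^{-29.5(\delta+1)}$.
\end{proof}

With Proposition~\ref{pair}, this shows that the worst case for two strings at minimal rank is $\Theta(\sqrt n)$ quantifiers. For every fixed $\varepsilon<1/60$, it also shows that rank $(1+\varepsilon)r$ can require $n^{\Omega(1)}$ quantifiers. Hence $O(r)$ cannot be replaced by $(1+o(1))r$ in Theorem~\ref{relaxed}(2).

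One might hope that the tests for a large sample could share their distance formulas, giving size about $m+\sqrt n$. At minimal rank, this is not possible in general.

\begin{teo}\label{many}
There is a constant $c$ such that, for all $m\ge2$ and $n\ge c\log^2m$, some sample of at most $m$ strings over $\{a,b\}$, each of length at most $n$, has the following property. Every consistent sentence of minimal rank has $\Omega(m\sqrt n/\log^{3/2}m)$ quantifiers.
\end{teo}

\begin{proof}
Let $M=\lfloor\log m\rfloor$, and let $r$ be largest with $40M2^r\le n$. For $c=480$, we have $2^{r-1}\ge M+2$. Put $L=2^{r+4}$. For $s\in\{0,1\}^M$, let $g_i=2^{r-1}+i$ if $s_i=1$, and $g_i=2^r$ otherwise. Define
\[
w_s:=a^L\,ba^{g_1-1}b\;a^L\,ba^{g_2-1}b\;\cdots\;a^L\,ba^{g_M-1}b\;a^L.
\]
Then $16M2^r<|w_s|\le n$. The string $ba^{2^{r-1}+i-1}b$ has length at most $2^r-1$, and it occurs in $w_s$ exactly when $s_i=1$. Its occurrence is expressible in rank $r$. So every classification of the strings $w_s$ has minimal rank at most $r$.

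Take any sentence of rank at most $r$ and read it on the cycles. Name the $2M$ occurrences of $b$ by further free variables, and express the letter predicates by equalities and inequalities with them. There are $p=2M+2$ free variables, and $3(p+i)2^{r-i}\le12M2^r$ for $0\le i\le r$. By Lemma~\ref{cycle}, we may evaluate the formula in $\mathcal Z$, cutting the same long gap for every $s$.

Each resulting assignment arises from one fixed base by links longer than $2^{r-1}$. The blocks of this base are $\{\mx,\mn\}$ and $2M$ singletons. In particular, atoms do not depend on $s$. The body of a component has radius at most $2^{r-1}$, so (\ref{slots}) applies, and the presence of each slot depends on at most one $s_i$. As a function of $s$, a component is therefore constant or one of at most $3^M$ clauses. A nonconstant component distinguishes two assignments with the same $2^{r-1}$-type. By Theorem~\ref{radius}, it has at least $W_r(2^{r-1})=\Omega(\sqrt{n/M})$ quantifiers.

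We finish by the counting argument of Riordan and Shannon \cite{RS}. Boolean formulas with at most $j$ occurrences of these clauses compute at most $(16\cdot3^M)^j$ nonconstant functions. There are $2^{2^M}-2$ nonconstant functions on $\{0,1\}^M$, so one of them needs $j=\Omega(2^M/M)$. Classify the strings $w_s$ by this function. Every consistent sentence of rank at most $r$ then has $\Omega\big((2^M/M)\sqrt{n/M}\big)$ quantifiers.
\end{proof}

\section{Conclusions and Future Work}\label{s6}

We have determined, up to polylogarithmic factors, the worst-case size of a shortest solution to the problem studied in \cite{RMF}. It is $m\sqrt n$ for $m$ binary strings of length at most $n$, when $n\ge c\log^2m$, and a polynomial-time algorithm attains this bound. A constant factor more rank always reduces the size to $m\log^{O(1)}n$. Thus a sentence of minimal rank can be far longer than the shortest explanation of the same sample.

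Some questions remain. For two strings, the number of quantifiers is settled up to a constant factor, but we do not know whether size $O(\sqrt n)$ is always possible. The coefficients $1/4$ and $30$ in our bounds for rank $r+\delta$ are far apart, and we do not know the least factor by which the rank must grow to allow polylogarithmic size. Finally, property $(*)$ fails if the biconditional is a primitive connective. It would be interesting to know whether that connective lowers the exponent $1/2$.

\end{document}
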